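# Exponentiated Strongly Rayleigh Measures: Sharp Correlation Bounds up to Exponent Two, and Clustering of the Planar Coulomb Gas

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising a Strongly Rayleigh (SR) measure to a power $p$ can destroy its negative dependence. We show that a substitute survives exactly for $p\le2$: the correlation of two items is bounded by the Hellinger affinity between configurations that differ by swapping them. In particular their odds ratio is at most 4. This constant is attained at $p=2$, and no constant works for any $p>2$. As a consequence, every stationary, rigid limit of such measures on $\mathbb Z^d$ is mixing if $p\le2$, while periodic limits occur for every $p>2$.

We apply the inequality to the two-dimensional one-component plasma in a disc, an exponentiated determinantal process with $p=\beta/2$. For $0<\beta\le4$, its bulk correlation functions of all orders factorize at distance $r$ up to an error $O(r^{-\beta/4+\varepsilon})$, uniformly in the number of particles. Hence all its bulk limit points are mixing. Decay of correlations was recently established for $\beta\le2$; our result covers the whole range $2<\beta\le4$.

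## 1 Introduction

Strongly Rayleigh measures [6], which include determinantal point processes (DPPs), model diverse subsets. To tune the amount of diversity, Mariet, Sra and Jegelka [18] proposed the *Exponentiated Strongly Rayleigh* (ESR) measures $\nu(S)\propto\mu(S)^p$, where $\mu$ is SR. They asked how the exponent affects negative dependence. They found that $\nu$ need not be SR, although it keeps the negative lattice condition.

That condition compares two items when *all* other items are held fixed. It gives no control once the others are summed out. It therefore leaves open whether sharpening a repulsive measure can create strong attraction, or order at long distances.

The same question is an old one in statistical mechanics. The planar Coulomb gas at inverse temperature $\beta$ is the power $\beta/2$ of a DPP. It is expected to be a fluid up to $\beta\approx140$ and to order beyond that value (see [15]). Proofs of disorder have reached $\beta=2$ [7], which is the exponent $p=1$.

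We show that the threshold for general ESR measures is $p=2$. The idea is to write $\mu^p=\mu^{p/2}\cdot\mu^{p/2}$ and to treat the two factors as separate copies of the system. Each copy has a log-concave generating polynomial. Gluing the copies at every item but two leaves a quadratic form in four variables, and its signature is a correlation inequality for $\nu$.

**Summary of contributions.**

– A correlation inequality for all ESR measures with $0<p\le2$ (Theorem 1). It can be an equality at $p=2$ and fails for every $p>2$ (Proposition 1).

– A proof that, for $p\le2$, stationary limits of ESR measures on $\mathbb Z^d$ are mixing whenever they are rigid. This too fails for every $p>2$ (Theorem 3).

– Polynomial clustering of all bulk correlation functions of the planar Coulomb gas in a disc, for $0<\beta\le4$ (Theorem 4), and mixing of its bulk limit points (Corollary 2).

### 1.1 Related work

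Anari, Liu, Oveis Gharan and Vinzant [2] proved that powers $p\le1$ preserve log-concavity of homogeneous multiaffine polynomials. For such polynomials, odds ratios are at most 2 [8, 14]. Neither result covers $p>1$. Ohsaka [20] showed that very large exponents are computationally intractable.

Gluing two log-concave polynomials by differential operators is an idea of Anari, Oveis Gharan and Vinzant [3]. The recent counting algorithms of OpenAI [21] and of Chen and Liu [9] rest on closely related second-order inequalities, and [9] approximates the normalizer of a product of two DPPs. The link between Lorentzian signature and triangle inequalities is studied in [5]. What we add is the case of two copies of the same measure, in which the off-diagonal coefficient is a Hellinger affinity and can be shown to be small.

For the Coulomb gas, Armstrong and Serfaty [4] proved local laws at every temperature. Leblé [15] proved that bulk limit points are translation invariant and number-rigid in the sense of Ghosh and Peres [11]. Boursier and Leblé [7] proved exponential decay of correlations for $0<\beta\le2$. In that range their rate is much stronger than ours. For $2<\beta\le4$ we are not aware of a published proof of any decay.

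Our estimate of the affinity follows the deformation arguments of McBryan and Spencer [19] and of Fröhlich and Pfister [10], using transport of particles as in [16]. The exponent $\beta/4$ is the one that Girvin and MacDonald [12] found for off-diagonal order in Laughlin states.

## 2 Negative dependence of ESR measures

A probability measure $\mu$ on $2^{[n]}$ is SR if $\sum_S\mu(S)z^S$ does not vanish when every $z_i$ has positive imaginary part. We call $\nu\propto\mu^p$ an *ESR measure of exponent $p$*. This class is closed under external fields and under conditioning on coordinates, because the SR class is [6].

Let $X_i=\mathbf 1\{i\in S\}$. For distinct $i,j$, write $\nu_{ab}=\nu(X_i=a,X_j=b)$.

**Definition 1** (Swap affinity). The swap affinity of $i$ and $j$ is
$$\alpha_{ij}=\sum_{T\subseteq[n]\setminus\{i,j\}}\sqrt{\nu(T\cup\{i\})\,\nu(T\cup\{j\})}.$$

It is small when the other items reveal which of $i$ and $j$ was selected.

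**Theorem 1.** *If $\nu$ is ESR of exponent $0<p\le2$, then for all $i\ne j$,*
$$\left|\sqrt{\nu_{11}\nu_{00}}-\sqrt{\nu_{10}\nu_{01}}\right|\le\alpha_{ij}.\tag{2.1}$$

The Cauchy–Schwarz inequality gives $\alpha_{ij}\le\sqrt{\nu_{10}\nu_{01}}$. Also $\operatorname{Cov}(X_i,X_j)=\nu_{11}\nu_{00}-\nu_{10}\nu_{01}$, and the two square roots in (2.1) sum to at most $1/2$. This yields the following.

**Corollary 1.** *Under the same assumptions, $\nu_{11}\nu_{00}\le4\,\nu_{10}\nu_{01}$ and $|\operatorname{Cov}(X_i,X_j)|\le\alpha_{ij}/2$.*

For SR measures the first bound holds with 1 in place of 4. Sharpening thus costs a bounded factor, however ill-conditioned $\mu$ is, until the exponent passes 2.

**Proposition 1.** *There is a DPP on four items whose square has $\nu_{11}\nu_{00}=4\nu_{10}\nu_{01}>0$ and whose $p$-th power violates (2.1) for every $p>2$. For each $p>2$, the ratio $\nu_{11}\nu_{00}/(\nu_{10}\nu_{01})$ is unbounded over ESR measures of exponent $p$.*

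## 3 From rigidity to decorrelation

Theorem 1 extends to groups of items, and the affinity is controlled by a prediction problem. Let $I$ denote mutual information, in nats.

**Theorem 2.** *Let $\nu$ be ESR of exponent $0<p\le2$. For disjoint sets $A,B$,*
$$I(X_A;X_B)\le3\sum_{i\in A}\sum_{j\in B}\sqrt{\alpha_{ij}}.$$
*If some $\{0,1\}$-valued function of the coordinates other than $i,j$ equals $X_i$ with probability at least $1-\delta$, then $\alpha_{ij}\le\sqrt\delta$.*

So an item that can be predicted from its surroundings is nearly independent of every item outside them. In a crystal, by contrast, each site is predictable and also correlated with distant sites.

**Definition 2.** An *ESR limit of exponent $p$* is a measure on $\{0,1\}^{\mathbb Z^d}$ that is a weak limit of ESR measures of exponent $p$ on finite subsets of $\mathbb Z^d$. It is *rigid* if each $X_i$ is almost surely a measurable function of the other coordinates.

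This notion of rigidity is implied by number-rigidity.

**Theorem 3.** *For $0<p\le2$, every stationary rigid ESR limit of exponent $p$ is mixing. For every $p>2$, there is a stationary rigid ESR limit of exponent $p$ on $\mathbb Z$ that is supported on two periodic configurations and is not mixing.*

## 4 The planar Coulomb gas

Let $w\ge0$ be bounded and compactly supported on $\mathbb C$, with $\int w>0$. Consider $N$ particles with probability density
$$f(z_1,\dots,z_N)\propto\prod_{i<j}|z_i-z_j|^\beta\prod_iw(z_i).$$
For a $k$-tuple $U$, the correlation function is $\rho(U)=\frac{N!}{(N-k)!}\int f(U,Z)\,dZ$, with $\rho(\emptyset)=1$. For a tuple $W$ and distinct points $x,y$, set
$$\alpha(W;x,y)=\frac{N!}{(N-|W|-1)!}\int\sqrt{f(W,x,Z)f(W,y,Z)}\,dZ.$$

**Proposition 2.** *If $0<\beta\le4$ and $|W|\le N-2$, then*
$$\left|\sqrt{\rho(W,x,y)\rho(W)}-\sqrt{\rho(W,x)\rho(W,y)}\right|\le\alpha(W;x,y)\le\sqrt{\rho(W,x)\rho(W,y)}.$$
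*In particular, $\rho(x,y)\le4\rho(x)\rho(y)$ for every weight $w$.*

From now on we take the *one-component plasma* of [15]. Let $\Sigma$ be the centered disc of area $N$ and radius $R$, and let
$$w(z)=e^{-\beta\pi|z|^2/2}\,\mathbf 1_\Sigma(z).$$
For $0<\eta<1$, the *$\eta$-bulk* is the disc $|z|\le(1-\eta)R$.

**Theorem 4** (Clustering). *Fix $0<\beta\le4$, integers $k,l\ge1$, and $D,\varepsilon>0$, $0<\eta<1$. There is a constant $C$, independent of $N\ge k+l$, with the following property. If $U$ and $V$ are tuples of $k$ and $l$ points in the $\eta$-bulk, each of diameter at most $D$, at distance $r\ge1$ from each other, then*
$$|\rho(U,V)-\rho(U)\rho(V)|\le C\,r^{-\beta/4+\varepsilon}.$$

The proof bounds $\alpha(W;x,y)$ by moving half a particle's worth of charge away from $x$ and towards $y$. That estimate holds at every temperature. The restriction $\beta\le4$ enters through Proposition 2.

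A *bulk limit point* is a subsequential weak limit, as $N\to\infty$, of the configuration seen from centers $u_N$ that stay in some $\eta$-bulk. Such limits exist and are translation invariant [4, 15].

**Corollary 2.** *For $0<\beta\le4$, every bulk limit point of the one-component plasma is mixing, and hence ergodic, under translations.*

Translation invariance and number-rigidity alone do not exclude a randomly shifted and rotated lattice. Corollary 2 excludes it, along with every nontrivial mixture of distinct stationary phases.

## 5 Conclusion and extensions

Up to exponent two, ESR measures satisfy a sharp correlation inequality, and that inequality prevents rigid systems from ordering. Beyond exponent two both statements fail in general. The failure says nothing about the plasma itself, which should remain a fluid far above $\beta=4$.

For $2<\beta\le4$ we prove neither exponential decay nor uniqueness of the infinite-volume limit, and we do not expect our rate to be optimal. It would also be interesting to determine the largest odds ratio for each $1<p<2$.

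---

## A The correlation inequality

We use the following facts about Lorentzian polynomials, which are the homogeneous strongly log-concave polynomials [8, §2].

- Homogeneous stable polynomials with nonnegative coefficients are Lorentzian.
- The class, with 0 included, is closed under products, derivatives in nonnegative directions, and setting variables to zero.
- The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.
- If $\sum_Sc_Sz^S$ is multiaffine and Lorentzian, so is $\sum_Sc_S^az^S$ for $0<a\le1$ [2, Theorem 1.7].

*Proof of Theorem 1.* Both sides of (2.1) scale linearly in $\nu$, so we may take $\nu=\mu^p$ unnormalized.

First let $\mu$ be homogeneous. The measure $S\mapsto\mu([n]\setminus S)$ is also SR [6]. Since $p/2\le1$, the polynomial
$$F(x,y)=\Big(\sum_A\mu(A)^{p/2}x^A\Big)\Big(\sum_B\mu(B)^{p/2}y^{[n]\setminus B}\Big)$$
is Lorentzian of degree $n$.

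Apply $\partial_{x_m}+\partial_{y_m}$ for every $m\notin\{i,j\}$, and then set these $x_m,y_m$ to zero. A monomial survives exactly when it contains one, but not both, of $x_m,y_m$ for each such $m$. This means that $A$ and $B$ agree outside $\{i,j\}$. We obtain the Lorentzian quadratic
$$\nu_{11}x_ix_j+\nu_{00}y_iy_j+\nu_{10}x_iy_j+\nu_{01}x_jy_i+\alpha_{ij}(x_iy_i+x_jy_j).$$
Its Hessian has trace zero and at most one positive eigenvalue, so its determinant is nonpositive. With $a=\sqrt{\nu_{11}\nu_{00}}$, $b=\sqrt{\nu_{10}\nu_{01}}$ and $c=\alpha_{ij}$, the determinant equals
$$-(a+b+c)(-a+b+c)(a-b+c)(a+b-c).$$
If one of the last three factors were negative, the other two would be positive, and so would the determinant. Hence $|a-b|\le c$.

For general $\mu$, add $M$ items that are always present and $M$ that are never present. Then take the symmetric homogenization, which is SR [6, Theorem 4.2]. Raise it to the power $p$ and sum out the added items. The five quantities in (2.1) become those of the weights
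$$\mu(S)^p\binom{n+2M}{M+|S|}^{1-p}.$$
For $\alpha_{ij}$ this uses that $T\cup\{i\}$ and $T\cup\{j\}$ have the same size. As $M\to\infty$, the ratios of these binomial coefficients for different values of $|S|$ tend to 1, and (2.1) follows. $\square$

*Proof of Proposition 1.* Let $A,B$ be disjoint sets of size $k$. For $S\subseteq A\cup B$ with $|S|=k$, put
$$\mu_k(S)\propto\binom{k}{|S\cap A|}^{-1}.$$
Its generating polynomial is the polarization of $(s+t)^k$. It is therefore stable, by the Grace–Walsh–Szegő theorem [17].

The measure $\mu_2$ is the DPP that selects two vertices $z,z'$ of a square with weight $|z-z'|^2$, where $A$ and $B$ are the diagonals. For $A=\{i,j\}$, its $p$-th power has, up to normalization,
$$\nu_{11}=\nu_{00}=1,\qquad\nu_{10}=\nu_{01}=\alpha_{ij}=2^{1-p}.$$
This proves the first assertion.

Under $\mu_k^p$, the event $|S\cap A|=m$ has weight $\binom km^{2-p}$. For $1\le m\le k/2$ we have $\binom km\ge\max(k,2^m)$. So for $p>2$, the total weight of $0<m<k$ tends to zero as $k\to\infty$. Thus $S=A$ and $S=B$ each have probability tending to $1/2$, and the odds ratio of two items of $A$ diverges. $\square$

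## B Rigidity and mixing

*Proof of Theorem 2.* Consider two bits with $|\mathrm{Cov}|=c\le1/4$. Each entry of their joint law differs by $c$ from the corresponding entry of the product law. The function $-t\log t$ changes by at most $c\log(1/c)$ over an interval of length $c$ in $[0,1]$ (see [13]). Hence their mutual information is at most $4c\log(1/c)\le3\sqrt c$.

Order $A$ and $B$. By the chain rule,
$$I(X_A;X_B)=\sum_{i\in A,\,j\in B}I\big(X_i;X_j\mid X_{A_{<i}},X_{B_{<j}}\big).$$
Given a value $\sigma$ of the conditioning variables, the measure is again ESR. Its affinities satisfy $\sum_\sigma\nu(\sigma)\alpha^\sigma_{ij}=\alpha_{ij}$. Corollary 1 and Jensen's inequality bound each term by $3\sqrt{\alpha_{ij}}$.

For the second assertion, split the sum defining $\alpha_{ij}$ according to the prediction made from $T$. If the prediction is 0, it is wrong on $T\cup\{i\}$. If it is 1, it is wrong on $T\cup\{j\}$. Let $\delta_0,\delta_1$ be the masses of these two sets of errors, so that $\delta_0+\delta_1\le\delta$. Two applications of Cauchy–Schwarz give
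$$\alpha_{ij}\le\sqrt{\delta_0\nu_{01}}+\sqrt{\delta_1\nu_{10}}\le\sqrt\delta.\qquad\square$$

*Proof of Theorem 3.* Let $p\le2$, and let $\nu_n\to\nu$ be the approximating measures. Fix finite sets $A,B$ and $\delta>0$. By rigidity and martingale convergence, each $X_i$ with $i\in A$ has a predictor that uses finitely many other coordinates and errs with $\nu$-probability less than $\delta$. The same predictors err with $\nu_n$-probability less than $\delta$ for large $n$.

For all large $v$, the set $B+v$ avoids $A$ and all coordinates used by the predictors. Apply Theorem 2 to $\nu_n$ and let $n\to\infty$. We get
$$I_\nu(X_A;X_{B+v})\le3|A||B|\,\delta^{1/4}.$$
Pinsker's inequality gives mixing for cylinder events, and hence for all events.

For $p>2$, place $\mu_k^p$ on $\{-k,\dots,k-1\}$, with its two blocks on the even and the odd sites. By Appendix A, the limit is the equal mixture of the two alternating configurations. It is stationary and rigid, and it is not mixing. $\square$

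## C The inequality in the continuum

*Proof of Proposition 2.* The second inequality is Cauchy–Schwarz. For the first, put $n=N-|W|$ and $dm=w(z)\prod_{u\in W}|z-u|^\beta\,dz$. Let $\Delta$ be the Vandermonde product, and define
$$J(E)=\frac1{(n-|E|)!}\int|\Delta(E,Z)|^\beta\,dm^{\otimes(n-|E|)}(Z).$$
After removing a common factor, the claim reads
$$\left|\sqrt{J(x,y)J(\emptyset)}-\sqrt{J(x)J(y)}\right|\le\frac1{(n-1)!}\int|\Delta(x,Z)\Delta(y,Z)|^{\beta/2}\,dm^{\otimes(n-1)}(Z).$$
All integrands are continuous. By weak approximation inside a compact set, it suffices to treat a measure $m$ with finitely many atoms, at least $n$ of them, avoiding $x$ and $y$.

Give $x$ and $y$ mass 1. On $n$-subsets of the atoms, set
$$\mu(S)\propto|\Delta(S)|^2\prod_{z\in S}m(\{z\})^{2/\beta}.$$
By Cauchy–Binet, its generating polynomial is proportional to $\det\big(\sum_zt_z\,m(\{z\})^{2/\beta}e_ze_z^*\big)$, where $e_z=(1,z,\dots,z^{n-1})^\top$. This polynomial is stable [6]. The claim is Theorem 1 for $\mu^{\beta/2}$ and the items $x,y$. $\square$

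## D Clustering of the plasma

Constants may depend on $\beta,k,l,D,\eta,\varepsilon$ and on the order $m$ of a moment, but not on $N$. Write $B(u,t)$ for a disc and $n(u,t)$ for the number of particles in it.

### D.1 Local laws

We use the local law of [4, Theorem 1], in the form stated for this model in [15, (3.1)–(3.3)]. Suppose $t\ge t_0(\beta)$ and $B(u,t)\subset\Sigma$ lies at distance at least $C_\beta N^{1/4}$ from $\partial\Sigma$. Then $Y=n(u,t)-\pi t^2$ satisfies
$$\log\mathbb E\exp\!\big(C_\beta^{-1}Y^2\min(1,|Y|/t^2)\big)\le C_\beta t^2.$$
By Markov's inequality, $\mathbb P(|Y|>\lambda t^{4/3})\le e^{-\lambda}$ for all $\lambda$ above a constant. Hence
$$\|Y\|_{L^m}\le C\,t^{4/3}\quad\text{for every }m.\tag{D.1}$$
Counts in discs of fixed radius in the bulk also have uniformly bounded exponential moments of some positive order.

For a configuration $Z$, define
$$\sigma_{u,s}=s^{-2}\sum_{z\in Z}\delta_{(z-u)/s},\qquad e_Z(u,s)=\sup_\varphi\Big|\int\varphi\,d\sigma_{u,s}-\int\varphi\Big|.$$
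The supremum is over 1-Lipschitz functions $\varphi$ that vanish outside the unit disc.

**Lemma 1.** *For $u$ in the $\eta$-bulk and $C\le s\le\eta R/4$, the full configuration satisfies $\|e(u,s)\|_{L^m}\le Cs^{-2/5}$.*

*Proof.* Replace $\varphi((\cdot-u)/s)$ by its averages over discs of radius $t=s^{3/5}$. This gives
$$s^2e(u,s)\le\frac ts\,n(u,2s)+\int_{B(u,s)}\frac{|n(v,t)-\pi t^2|}{\pi t^2}\,dv.$$
By (D.1) and Minkowski's inequality, $\|e(u,s)\|_{L^m}\le C(t/s+t^{-2/3})$. $\square$

For a symmetric set $E$ of configurations, let $\rho(U;E)$ be the integral defining $\rho(U)$, restricted to $Z\in E$.

**Lemma 2.** *For large $N$ and a tuple $U$ of at most $k+l$ points in the $\eta$-bulk,*
$$\rho(U;E)\le C\,\mathbb P\big(\text{deleting some }|U|\text{ particles leaves a configuration in }E\big)^{1/2}.$$
*In particular, $\rho(U)\le C$.*

*Proof.* We use the standard mean-value argument. With the other variables fixed, $h\mapsto f(u+h,\dots)e^{\beta\pi|h|^2/2}$ is the exponential of a subharmonic function on $|h|\le1$. So $f(u,\dots)$ is at most $e^{\beta\pi/2}$ times its average over $B(u,1)$.

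Apply this to each point of $U$ in turn, and integrate over $E$. Then $\rho(U;E)$ is at most $C$ times the expectation of $\prod_{u\in U}n(u,1)$ on the stated event. Conclude by Cauchy–Schwarz. $\square$

### D.2 The swap affinity

**Lemma 3.** *Let $x,y$ and a tuple $W$ with $|W|\le k+l-2$ lie in the $\eta$-bulk. Suppose that $|x-y|\ge r$ and that each point of $W$ is within distance $D$ of $x$ or $y$. For $0<\varepsilon<1/4$, $\beta\le4$ and large $r$,*
$$\alpha(W;x,y)\le r^{-\beta/4+3\varepsilon}\sqrt{\rho(W,x)\rho(W,y)}+Cr^{-3}.$$

*Proof.* Since $r\le2R$, large $r$ forces large $N$. All $o(\cdot)$ terms refer to $r\to\infty$ and are uniform in the other data. Put
$$j_0=\lceil\varepsilon\log_2r\rceil,\qquad j_1=\lfloor(1-\varepsilon)\log_2r\rfloor,\qquad\Lambda=(j_1-j_0+1)\log2.$$
Thus $\Lambda=(1-2\varepsilon)\log r+O(1)$.

*Step 1: good configurations.* Let $G$ be the set of configurations $Z$ of $N-|W|-1$ points such that $e_Z(u,s)\le s^{-1/4}$ for $u\in\{x,y\}$ and all powers of two $s\in[2^{j_0},\eta R/4]$.

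Deleting a bounded number of points changes $e(u,s)$ by $O(s^{-2})$. By Lemma 1 with $m$ large, the probability that the full configuration has $e(u,s)>s^{-1/3}$ at one of these scales decays faster than any power of $r$. Lemma 2 therefore gives
$$\rho(W,x;G^c)\le Cr^{-6}.\tag{D.2}$$

For $Z\in G$, the discs $B(x,s)$ and $B(y,s)$ contain at most $Cs^2$ points for every $s\ge2^{j_0}$. For $s\le\eta R/16$ this follows by testing against $(1-|\zeta|)_+$. For larger $s$ it follows from $N=\pi R^2$. Set
$$d(z)=\max\big(2^{j_0},\operatorname{dist}(z,\{x,y\})\big).$$
Summing over dyadic annuli gives
$$\sum_{z\in Z}d(z)^{-4}=o(1).\tag{D.3}$$

*Step 2: the deformation.* Fix a smooth $\theta\ge0$, supported in $(1/2,2)$, with $\sum_{j\in\mathbb Z}\theta(2^{-j}t)=1$ for $t>0$. Then $\int\theta(t)\,dt/t=\log2$. Define
$$\psi_j(z)=\frac{\theta(2^{-j}|z|)}{\bar z},\qquad\psi=\sum_{j=j_0}^{j_1}\psi_j,\qquad v(z)=\frac{\psi(z-x)-\psi(z-y)}{4\pi}.$$
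We have $|v|\le C/d$ and $|Dv|\le C/d^2$. So the maps $T_\pm=\mathrm{id}\pm v$ are diffeomorphisms of $\Sigma$ that fix $x$, $y$ and $W$. Let them act on each particle of $Z$, with total Jacobians $J_\pm(Z)$.

Write $F_x(Z)=f(W,x,Z)$ and $F_y(Z)=f(W,y,Z)$. We claim that for $Z\in G$,
$$F_x(T_+Z)J_+(Z)\cdot F_y(T_-Z)J_-(Z)\ge e^{(\beta/2-o(1))\Lambda}F_x(Z)F_y(Z).\tag{D.4}$$
Assume that the right side is positive, and expand the logarithm of the ratio of the two products.

The first-order terms cancel in the Jacobians and in the interactions with $W$. These contribute $O(\sum d(z)^{-4})=o(1)$.

Testing each dyadic piece against the definition of $G$ gives, for $u\in\{x,y\}$,
$$\sum_{z\in Z}\frac{\psi(z-u)}{z-u}=2\pi\Lambda+O(1).$$
The same asymptotic holds for $\sum_z|\psi(z-u)|^2$, since the summands differ only in the two end annuli. Also $\sum_z|v(z)|\le C2^{j_1}=o(r)$. Hence the interactions with $x$ and $y$ contribute
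$$\beta\sum_z\operatorname{Re}\Big(\frac{v(z)}{z-x}-\frac{v(z)}{z-y}\Big)+o(1)=\beta\Lambda+O(1).$$
The confining weight contributes
$$-\beta\pi\sum_z|v(z)|^2=-\beta\Lambda/4+O(1).$$

It remains to treat the pairs of particles in $Z$. Put
$$\kappa(z,z')=\frac{v(z)-v(z')}{z-z'}.$$
Then $|\kappa|\le C/(d(z)d(z'))$. To see this, suppose $d(z)\le d(z')$. Use the bound on $Dv$ if $|z-z'|<d(z')/4$, and the bound on $v$ otherwise. By (D.3), the pairs contribute
$$\frac\beta2\sum_{z\ne z'}\log|1-\kappa^2|=-\frac\beta2\operatorname{Re}\sum_{z\ne z'}\kappa^2+o(1).$$
Step 3 shows that $\sum_{z\ne z'}\kappa^2=\Lambda/2+o(\Lambda)$. The total is then $\beta\Lambda(1-\tfrac14-\tfrac14)+o(\Lambda)$, which is (D.4).

*Step 3: the pair sum.* Define the bilinear form
$$Q(\varphi,\varphi')=\sum_{z\ne z'\in Z}\frac{(\varphi(z)-\varphi(z'))(\varphi'(z)-\varphi'(z'))}{(z-z')^2}.$$
The fields $\psi(\cdot-x)$ and $\psi(\cdot-y)$ have supports at distance at least $r/2$. Their cross term is therefore $O(4^{j_1}/r^2)=o(1)$. So it suffices to translate either center to the origin and prove
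$$Q(\psi,\psi)=4\pi^2\Lambda+o(\Lambda).\tag{D.5}$$

Take $j_0\le j\le j+q\le j_1$, and write $\sigma=\sigma_{0,2^j}$. By scaling,
$$Q(\psi_j,\psi_{j+q})=\iint K_q\,d\sigma\,d\sigma,\qquad K_q(\zeta,\zeta')=\frac{(\psi_0(\zeta)-\psi_0(\zeta'))(\psi_q(\zeta)-\psi_q(\zeta'))}{(\zeta-\zeta')^2},$$
with $K_q=0$ on the diagonal. For $q\ge3$, the supports of $\psi_0$ and $\psi_q$ are separated by a distance of order $2^q$. The counting bound of Step 1 then gives
$$|Q(\psi_j,\psi_{j+q})|\le C2^{-q}.\tag{D.6}$$
We show that for each fixed $q\ge0$, uniformly in $j$ and $Z\in G$,
$$Q(\psi_j,\psi_{j+q})=2\pi\int\psi_0\overline{\psi_q}+o(1).\tag{D.7}$$

Fix a power of two $L\ge2^{q+2}$. Let $\omega(\zeta)=1-\sum_{2^i>L}\theta(2^{-i}|\zeta|)$. This radial cutoff equals 1 for $|\zeta|\le L$ and 0 for $|\zeta|\ge2L$.

Along any sequence of good configurations and indices $j$ with $r\to\infty$, the measures $\sigma$ converge vaguely to Lebesgue measure. Here we use $2^{j_1}=o(R)$. The kernel $K_q(\zeta,\zeta')\omega(\zeta)\omega(\zeta')$ is bounded, compactly supported, and continuous off the diagonal. Its integral against $\sigma\otimes\sigma$ therefore converges, uniformly, to its Lebesgue integral.

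To evaluate that integral, use the Beurling transform [1, Ch. 4],
$$\mathcal Sg(\zeta)=-\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(\zeta')}{(\zeta-\zeta')^2}\,d\zeta'.$$
It satisfies $\mathcal S\bar\partial h=\partial h$ for smooth compactly supported $h$, and the transform of the indicator of a disc vanishes inside that disc. The second property gives $\mathcal S\omega=0$ on $|\zeta|<L$. Also $\psi_q=\bar\partial h$ for a real, radial, smooth, compactly supported $h$, so $\mathcal S\psi_q=\overline{\psi_q}$. Expanding the numerator of $K_q$ and taking principal values, we find that the Lebesgue integral is
$$2\pi\int\psi_0\,\mathcal S\psi_q=2\pi\int\psi_0\overline{\psi_q}.$$

The part removed by the cutoff is
$$2\iint\frac{\psi_0(\zeta)\psi_q(\zeta)(1-\omega(\zeta'))}{(\zeta-\zeta')^2}\,d\sigma\,d\sigma=2\Big(\int\psi_0\psi_q\,d\sigma\Big)\Big(\int\frac{1-\omega(\zeta')}{\zeta'^2}\,d\sigma\Big)+O_q(1/L).$$
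The error comes from $(\zeta-\zeta')^{-2}=\zeta'^{-2}+O_q(|\zeta'|^{-3})$ and the counting bound. The first factor tends to $\int\psi_0\psi_q$, which is zero by angular integration.

The second factor equals
$$\sum_{2^i>L2^j}\ \sum_{z\in Z}\theta(2^{-i}|z|)\,z^{-2},$$
and it is bounded. Indeed, each dyadic test function has Lebesgue integral zero, so the $i$-th term is $O(2^{-i/4})$ whenever $2^{i+1}\le\eta R/4$. The remaining terms involve only points with $|z|>\eta R/16$, and their total is at most $N(16/\eta R)^2=O(1)$ in absolute value.

Letting $r\to\infty$ and then $L\to\infty$ proves (D.7). Its main term vanishes for $q\ge2$. Now sum over all pairs of scales, using (D.7) for $q$ below a large constant and (D.6) above it. This yields
$$Q(\psi,\psi)=2\pi\int|\psi|^2+o(\Lambda)=4\pi^2\Lambda+o(\Lambda),$$
which is (D.5).

*Step 4: conclusion.* Take square roots in (D.4) and integrate over $G$. Apply Cauchy–Schwarz and change variables by $T_+$ and $T_-$. The contribution of $G$ to $\alpha(W;x,y)$ is at most
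$$e^{-(\beta/4-o(1))\Lambda}\sqrt{\rho(W,x)\rho(W,y)}.$$
The prefactor is at most $r^{-\beta/4+3\varepsilon}$ for large $r$. By (D.2) and Lemma 2, the contribution of $G^c$ is at most $\sqrt{\rho(W,x;G^c)\rho(W,y)}\le Cr^{-3}$. $\square$

### D.3 Correlation functions and limit points

*Proof of Theorem 4.* Correlation functions in the bulk are bounded, by Lemma 2 for large $N$ and by compactness for the remaining $N$. We may thus assume that $r$ is large and $\varepsilon<\beta/4$. We may also assume that the points are distinct, since otherwise both terms vanish.

Let $\rho_{s,t}>0$ be the correlation function of the first $s$ points of $U$ together with the first $t$ points of $V$. Put
$$g_{s,t}=\frac{\rho_{s,t}\,\rho_{s-1,t-1}}{\rho_{s,t-1}\,\rho_{s-1,t}},\qquad\text{so that}\qquad\rho_{s,t}=\rho_{s,0}\,\rho_{0,t}\prod_{s'\le s,\ t'\le t}g_{s',t'}.\tag{D.8}$$
Proposition 2 gives $g_{s,t}\le4$. Hence, for any two tuples of distinct points, regardless of their distance,
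$$\rho(U,V)\le4^{|U||V|}\rho(U)\rho(V).\tag{D.9}$$
If $\rho(U)\rho(V)<1/r$, the theorem follows from (D.9), because $\beta\le4$.

Otherwise, apply (D.9) to splittings of $U$ and of $V$. With the boundedness of correlation functions, this gives $\rho_{s,0},\rho_{0,t}\ge c/r$ for all $s,t$ and some $c>0$.

Let $\delta=r^{-\beta/4+\varepsilon}$. We show by induction on $s+t$ that $g_{s,t}=1+O(\delta)$. The induction hypothesis and (D.8) give $\rho_{s,t-1},\rho_{s-1,t}\ge c'/r^2$. Take $x=u_s$ and $y=v_t$, and let $W$ consist of the preceding points of both tuples. Proposition 2 and Lemma 3, applied with $\varepsilon/3$, give
$$|\sqrt{g_{s,t}}-1|\le\delta+\frac{Cr^{-3}}{\sqrt{\rho_{s,t-1}\,\rho_{s-1,t}}}=O(\delta).$$
Thus $\rho(U,V)=\rho(U)\rho(V)(1+O(\delta))$ by (D.8). $\square$

*Proof of Corollary 2.* Let $P$ be a bulk limit point. It is translation invariant by [15, Corollary 1.1].

Let $F$ and $F'$ be polynomials in finitely many statistics $\sum_z\varphi(z)$ with $\varphi\in C_c(\mathbb C)$. Each is a constant plus a linear combination of sums over tuples of distinct particles. When their supports are disjoint, their covariance is therefore a finite combination of integrals of $\rho(U,V)-\rho(U)\rho(V)$ against bounded, compactly supported functions.

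By Theorem 4, the covariance of $F$ with the translate of $F'$ by a large vector $h$ is $O(|h|^{-\beta/4+\varepsilon})$, uniformly in large $N$. The uniform exponential moments of local counts let this bound pass to $P$.

Those moments also imply that such polynomials are dense in $L^2(P)$, since the statistics generate the $\sigma$-algebra. Translations act isometrically on $L^2(P)$, so the covariances tend to zero for all $F,F'\in L^2(P)$. Hence $P$ is mixing. $\square$
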